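\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=27mm]{geometry}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ts}{\widetilde{\sigma}}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Var}{Var}
\theoremstyle{definition}
\newtheorem{de}{Definition}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\refname}{Bibliography}

\title{A short stability analysis of the implicit discrete-time sliding mode controller with a positive-definite input gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the main stability result of Huber, Acary and Brogliato on implicit discrete-time sliding mode control: if the sampled input gain is positive-definite and the control dominates the matched perturbation with a uniform margin, then the sliding phase is entered in finite time and never left. One inequality yields both assertions and a bound on the reaching time. The original statement omits the uniformity of the margin, although its proof uses it. The gain matrices for which it can be omitted are characterized. The convergence of the control input for regular perturbations is also rederived.

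\medskip\noindent\textbf{Key-words:} sliding mode control, implicit discretization, finite-time stability, reaching time
\end{abstract}

\section{Introduction}

Sampled controllers which bring a sliding variable exactly to zero go back to \cite{DU}. The implicit discretization of the set-valued sign function, developed in \cite{AB,ABO}, achieves this with several inputs and removes the numerical chattering. Huber, Acary and Brogliato combined it with an exact discrete equivalent control in \cite{HAB}; see also the journal article \cite{HAB16}. Extensions to maximal monotone feedbacks are found in \cite{MBC}, and surveys in \cite{BP,MCB}. The last work relates the method to the proximal point algorithm, whose finite termination was studied in \cite{Roc}.

The main result of \cite{HAB} is its Proposition~2. Suppose that the sampled input gain $M$ is positive-definite, possibly nonsymmetric, and let $\beta$ be the least eigenvalue of its symmetric part. Let $\alpha$ be the control amplitude and $d_k$ the sampled perturbation. The assertion is that if $\|d_k\|<\alpha\beta$ for all $k$, then the sliding phase is entered in finite time and never left, with a bound $T^*$ on the reaching time for small timesteps.

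An academic example shows that the inequality has to be read uniformly in $k$, as the proof in \cite{HAB} tacitly does. Take $\dot x=u+\xi$ with $\alpha=1$, $x(0)=2$, $\xi(t)=1-e^{-t}$ and a timestep $h\le1$. Then $d_k$ is the integral of $\xi$ over one step, so $|d_k|<h=\alpha\beta$. Yet $|u|\le 1$ forces $x(t)>1$ for all $t$, and the controller remains saturated forever.

The proof in \cite{HAB} has two separate parts. A Lyapunov function gives the entry into the sliding phase. Invariance is then proved forward in time: a candidate for the next input is written down, bounded by a singular value inequality, and identified with the true input by the uniqueness theorem for variational inequalities with a $\mathbf P$-matrix. The bound $T^*$ relies in addition on eigenvalue perturbation theorems.

Here we argue backward in time, and the second part disappears. Each saturated step lowers the $\ell^1$ norm of the predicted sliding variable by a positive amount. That norm was therefore positive beforehand, so the preceding step was saturated too. The saturated steps thus form an initial segment, and the same inequality bounds its length. This is the whole proof (Lemma~\ref{lem:key} and Proposition~\ref{prop:main}). It covers the uniform reading of the hypothesis for every positive-definite $M$. As a complement, we show that the literal reading guarantees finite-time entry if and only if $M-\beta I$ has no zero column.

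The ingredients are not new. The $\ell^1$ Lyapunov function is the one of \cite{HAB}, where it is traced to \cite{Utk}. The predicted variable comes from \cite{AB,ABO} and is also used in \cite{MBC}. The decrease of convex Lyapunov functions along implicit steps is a familiar principle, see e.g.\ \cite{BPE}. What is proposed is the reduction of the proof to a single estimate. We know of no shorter proof, but our detailed comparison is with \cite{HAB} only, as the full texts of \cite{HAB16,MBC,BP,MCB} were not at hand.

The plant and its continuous-time controller are
\begin{equation}\label{eq:plant}
\begin{cases}
\dot x(t)=Ax(t)+B\bigl(u^{eq}(t)+u^s(t)+\xi(t)\bigr)\\
\sigma(t)=Cx(t),\qquad u^s(t)\in-\alpha\Sgn(\sigma(t)),
\end{cases}
\end{equation}
where $t\ge0$, $x(t)\in\R^n$, $\sigma(t)\in\R^p$, $\alpha>0$, and $\xi\colon\R_+\to\R^p$ is continuous.

Sections~\ref{sec:ct} and~\ref{sec:dt} describe the continuous-time and discrete-time controllers. Section~\ref{sec:stab} contains the proof, followed by two complements on which it does not depend. Section~\ref{sec:concl} concludes.

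\medskip\noindent\textbf{Notations}: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual vector norms, and $e_1,\dots,e_p$ is the canonical basis. The sampling instants are $t_k=kh$ for $k\in\N=\{0,1,\dots\}$.

\begin{de}
For $s\in\R^p$, $\Sgn(s)$ is the set of $v\in[-1,1]^p$ such that $v_js_j=|s_j|$ for all $j$.
\end{de}

\begin{de}
For $M\in\R^{p\times p}$ let $\lambda(M)\coloneqq\min_{\|v\|=1}\langle v,Mv\rangle$, the least eigenvalue of the symmetric part of $M$. We call $M$ positive-definite if $\lambda(M)>0$.
\end{de}

Directly from the definition, $|\lambda(M)-\lambda(M')|\le\|M-M'\|$.

\section{The continuous-time controller}\label{sec:ct}

Suppose that $\gamma\coloneqq\lambda(CB)>0$. The choice $u^{eq}=-(CB)^{-1}CAx$ gives $\dot\sigma=CB(u^s+\xi)$. Hence $u^s=-\xi$ almost everywhere on any interval where $\sigma\equiv0$. The following classical fact (cf.\ \cite{Utk}) will serve only in Remark~\ref{rem:limit}.

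\begin{lem}\label{lem:ct}
If $\|CB\xi(t)\|\le\theta\alpha\gamma$ for all $t$, with $\theta<1$, then every absolutely continuous solution of \eqref{eq:plant} has $\sigma(t)=0$ for $t\ge\|\sigma(0)\|_1/((1-\theta)\alpha\gamma)$.
\end{lem}

\begin{proof}
Almost everywhere, $\sigma_j=0$ implies $\dot\sigma_j=0$, and so $\alpha\frac{d}{dt}\|\sigma\|_1=-\langle u^s,\dot\sigma\rangle$. This vanishes where $\sigma=0$. Elsewhere $\|u^s\|\ge\alpha$, and it is at most $-\gamma\|u^s\|(\|u^s\|-\theta\alpha)\le-(1-\theta)\alpha^2\gamma$.
\end{proof}

\section{The discrete-time controller}\label{sec:dt}

\subsection{Sampled dynamics and equivalent control}

Let the two inputs be held at the values $u^{eq}_k$ and $u_k$ on $[t_k,t_{k+1})$, and write $x_k=x(t_k)$, $\sigma_k=Cx_k$. Variation of constants gives $\sigma_{k+1}=Ce^{Ah}x_k+M(u^{eq}_k+u_k)+d_k$, where
\begin{equation}\label{eq:data}
M\coloneqq hG(h),\qquad G(h)\coloneqq\int_0^1Ce^{Ahr}B\,dr,\qquad
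d_k\coloneqq h\int_0^1Ce^{Ahr}B\,\xi(t_{k+1}-hr)\,dr.
\end{equation}
In \cite{HAB}, $M$ and $d_k$ are denoted by $CB^*$ and $Cp_k$. From now on $\beta\coloneqq\lambda(M)$ is assumed positive, so $M$ is invertible. The equivalent control $u^{eq}_k=M^{-1}C(I-e^{Ah})x_k$ of \cite{Fur,HAB} leaves
\[
\sigma_{k+1}=\sigma_k+Mu_k+d_k.
\]

If $CB=G(0)$ is positive-definite, the assumption holds for small timesteps. Indeed the continuous function $h\mapsto\lambda(G(h))$ is then positive on some interval $[0,h^*]$ with $h^*>0$. For any such interval,
\begin{equation}\label{eq:b}
b\coloneqq\min_{0\le h\le h^*}\lambda(G(h))>0,\qquad\text{and}\qquad \beta\ge bh\quad\text{for }0<h\le h^*.
\end{equation}

\subsection{Definition and well-posedness of the implicit input}

Given $\sigma_k$, the controller computes $u_k$ and a prediction $\ts_{k+1}$ from
\begin{equation}\label{eq:ctrl}
\ts_{k+1}=\sigma_k+Mu_k,\qquad u_k\in-\alpha\Sgn(\ts_{k+1}).
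\end{equation}
For completeness we solve this by the contraction argument of \cite{LS}.

\begin{lem}\label{lem:wp}
For every $\sigma_k\in\R^p$, system \eqref{eq:ctrl} has exactly one solution.
\end{lem}

\begin{proof}
Let $\rho=\beta/\|M\|^2$. Coordinate by coordinate, \eqref{eq:ctrl} says that $u_k$ is a fixed point of $u\mapsto\proj_{[-\alpha,\alpha]^p}(u-\rho(\sigma_k+Mu))$. This map is a contraction, because the projection is nonexpansive and $\|v-\rho Mv\|^2\le(1-\beta^2/\|M\|^2)\|v\|^2$.
\end{proof}

\begin{de}[after {\cite[Definition~4]{HAB}}]
Step $k$ is \emph{sliding}, or belongs to the discrete-time sliding phase, if $u_k\in(-\alpha,\alpha)^p$. Otherwise it is \emph{saturated}.
\end{de}

Thus $\ts_{k+1}=0$ if step $k$ is sliding, and $\|u_k\|\ge\alpha$ if it is saturated.

\section{Stability properties}\label{sec:stab}

Put $\ts_0\coloneqq\sigma_0$ and $d_{-1}\coloneqq0$. Then $\sigma_k=\ts_k+d_{k-1}$ for every $k\in\N$, and therefore
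\begin{equation}\label{eq:rec}
\ts_{k+1}-\ts_k=Mu_k+d_{k-1}.
\end{equation}
We call $\kappa_k\coloneqq\alpha\beta-\|d_{k-1}\|$ the \emph{margin} of step $k$.

\begin{lem}\label{lem:key}
If step $k$ is saturated and $\kappa_k>0$, then $\|\ts_k\|_1-\|\ts_{k+1}\|_1\ge\kappa_k$.
\end{lem}

\begin{proof}
By \eqref{eq:ctrl}, $-\langle u_k,\ts_{k+1}\rangle=\alpha\|\ts_{k+1}\|_1$ and $-\langle u_k,\ts_k\rangle\le\alpha\|\ts_k\|_1$. With \eqref{eq:rec} and $\|u_k\|\ge\alpha$, this gives
\[
\alpha\|\ts_k\|_1-\alpha\|\ts_{k+1}\|_1\ \ge\ \langle u_k,Mu_k+d_{k-1}\rangle\ \ge\ \|u_k\|\bigl(\beta\|u_k\|-\|d_{k-1}\|\bigr)\ \ge\ \alpha\kappa_k.\qedhere
\]
\end{proof}

\subsection{Nominal case}

We first recover \cite[Proposition~1]{HAB}.

\begin{prop}\label{prop:nom}
Let $M$ be positive-definite and $\xi=0$. Then $(\sigma,u)=(0,0)$ is globally finite-time Lyapunov stable. More precisely,
\[
\|\sigma_k\|_1\le\max\{0,\|\sigma_0\|_1-k\alpha\beta\},\qquad\|u_k\|\le\|\sigma_k\|/\beta.
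\]
\end{prop}

\begin{proof}
Here $\ts_k=\sigma_k$. A sliding step sends this vector to $0$, and a saturated one lowers its $\ell^1$ norm by at least $\alpha\beta$. Moreover $\beta\|u_k\|^2\le\langle u_k,\sigma_{k+1}-\sigma_k\rangle\le\|u_k\|\|\sigma_k\|$.
\end{proof}

\subsection{Perturbed case}

The next statement is the main result.

\begin{prop}\label{prop:main}
Let $M$ be positive-definite, and suppose that
\begin{equation}\label{eq:H}
\|d_k\|<\alpha\beta\quad\text{for all }k\in\N.
\end{equation}
\begin{enumerate}
\item[(i)] The sliding phase is never left: there is $N\in\N\cup\{\infty\}$ such that step $k$ is sliding exactly when $k\ge N$. For $k>N$ one has $\sigma_k=d_{k-1}$ and $u_k=-M^{-1}d_{k-1}$.
\item[(ii)] One has $\sum_{k<N}\kappa_k\le\|\sigma_0\|_1$. In particular, if the margin is uniform, that is $\sup_k\|d_k\|\le\theta\alpha\beta$ for some $\theta<1$, then
\[
N\le\frac{\|\sigma_0\|_1}{(1-\theta)\alpha\beta}<\infty.
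\]
\item[(iii)] If the margin is uniform, $CB$ is positive-definite and $0<h\le h^*$, then
\begin{equation}\label{eq:T}
t_{N+1}\le T^*\coloneqq\frac{\|\sigma_0\|_1}{(1-\theta)\alpha b}+h^*.
\end{equation}
This bound depends on $h$ and $\xi$ only through $\theta$.
\end{enumerate}
\end{prop}

\begin{proof}
If step $k\ge1$ is saturated, Lemma~\ref{lem:key} gives $\ts_k\ne0$, so step $k-1$ is saturated. Hence the saturated steps form an initial segment $\{k<N\}$. For $k>N$ we have $\ts_k=\ts_{k+1}=0$, which gives the formulas in (i). Summing Lemma~\ref{lem:key} over $k<N$ gives (ii), and (iii) follows from $\beta\ge bh$.
\end{proof}

\begin{remark}
It matters that the norm is evaluated at $\ts_k$. The computation in \cite{HAB} uses $u_{k-1}\in-\alpha\Sgn(\sigma_k)$, which the applied input need not satisfy when $d_{k-1}\ne0$.
\end{remark}

\begin{remark}
The formula for $T^*$ in the proof of \cite[Proposition~2]{HAB} is the nominal one and has no factor $(1-\theta)^{-1}$. This factor is needed. For $A=0$, $B=C=1$, $\xi\equiv\theta\alpha$ and $\sigma_0>0$, we have $b=1$, and step $k$ is saturated exactly when $\sigma_0-k(1-\theta)\alpha h\ge\alpha h$. So $t_N\to\sigma_0/((1-\theta)\alpha)$ as $h\to0$, which is the first term of \eqref{eq:T}.
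\end{remark}

\subsection{Perturbations without a uniform margin}

Let us determine when \eqref{eq:H} alone forces $N<\infty$, as printed in \cite{HAB}. Call a positive-definite matrix $M$ \emph{exceptional} if $Me_i=\lambda(M)e_i$ for some $i$. For $p=1$ this is always the case.

\begin{prop}\label{prop:lit}
Let $M$ be positive-definite. Then $N<\infty$ for all initial states and all continuous $\xi$ satisfying \eqref{eq:H} if and only if $M$ is not exceptional.

If $G(h)$ is positive-definite and not exceptional for all $h\in[0,h^*]$, there is $\eta>0$, independent of $h$, $\xi$ and $x_0$, such that \eqref{eq:H} implies $t_{N+1}\le\|\sigma_0\|_1/\eta+h^*$ for $0<h\le h^*$.
\end{prop}

\begin{proof}
Write $w=Mu+d$ and $F(u,d)\coloneqq\langle u,w\rangle+\sum_j(\alpha-|u_j|)|w_j|$. The first inequality in the proof of Lemma~\ref{lem:key} improves to
\[
\alpha\|\ts_k\|_1-\alpha\|\ts_{k+1}\|_1\ge F(u_k,d_{k-1}).
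\]
Indeed, if the $j$th coordinate of $u_k$ lies in $(-\alpha,\alpha)$, then that of $\ts_{k+1}$ is zero, and this coordinate contributes exactly $\alpha|w_j|$ to the left-hand side.

On the compact set $\{\|u\|_\infty=\alpha,\ \|d\|\le\alpha\beta\}$ we have $F\ge\langle u,w\rangle\ge\beta\|u\|(\|u\|-\alpha)\ge0$. At a zero of $F$ in this set, $\|u\|=\alpha$, so $u=\pm\alpha e_i$ for some $i$. Both terms of $F$ vanish, so $w=0$. Then $\|Me_i\|\le\beta\le\langle e_i,Me_i\rangle$, whence $Me_i=\beta e_i$. If $M$ is not exceptional, it follows that $\min F>0$ and $N\le\alpha\|\sigma_0\|_1/\min F$. Furthermore $F/h$ is the same function built from $G(h)$ and $d/h$. Taking its minimum over $h\in[0,h^*]$ as well proves the second assertion.

Conversely, let $Me_i=\beta e_i$. The sequences
\[
d_k=\alpha\beta(1-2^{-k-1})e_i,\qquad\sigma_k=\alpha\beta(1+2^{-k})e_i,\qquad u_k=-\alpha e_i
\]
satisfy the closed-loop equations and \eqref{eq:H}, with $N=\infty$. This $\sigma_0$ comes from an initial state, since $C$ is onto when $M$ is invertible. To realize the $d_k$, choose a continuous $\varphi\colon[0,1]\to[0,1]$ vanishing at both ends, so close to $1$ in $L^1$ that $L\coloneqq h\int_0^1Ce^{Ahr}B\varphi(r)\,dr$ is invertible. Then set $\xi(t_{k+1}-hr)=\varphi(r)L^{-1}d_k$.
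\end{proof}

\subsection{Convergence of the control input}

We end with the limits studied in \cite[Propositions~3 and~4]{HAB}. They are standard properties of approximate identities, once the input is seen as a moving average of $-\xi$. Let $\bar u^s(t)\coloneqq u_k$ on $[t_k,t_{k+1})$. Let $\Var_S^T(f)$ be the supremum of $\sum_j\|f(\tau_j)-f(\tau_{j-1})\|$ over the partitions $(\tau_j)$ of $[S,T]$. For a right-continuous step function it is the sum of the norms of the jumps in $(S,T]$, and for a $C^1$ function it is $\int_S^T\|\dot f\|$.

\begin{prop}\label{prop:cv}
Let $CB$ be positive-definite and $\xi$ uniformly continuous. Let $h\to0$ along a sequence in $(0,h^*]$ for which \eqref{eq:H} holds and $t_{N+1}$ has a common upper bound $T^*$. Then
\[
\sup_{t\ge T^*}\|\bar u^s(t)+\xi(t)\|\to0.
\]
If $\xi$ is also $C^1$, then $\Var_{T^*}^T(\bar u^s)\to\Var_{T^*}^T(\xi)$ for every $T>T^*$.
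\end{prop}

\begin{proof}
Let $K_h(r)\coloneqq G(h)^{-1}Ce^{Ahr}B$. Then $\int_0^1K_h=I$, and $K_h\to I$ uniformly on $[0,1]$, so $c_h\coloneqq\max_r\|K_h(r)\|\to1$. By Proposition~\ref{prop:main}(i) and \eqref{eq:data},
\begin{equation}\label{eq:avg}
u_k=-\int_0^1K_h(r)\,\xi(t_k-hr)\,dr\qquad(k>N).
\end{equation}
Hence $\|\bar u^s(t)+\xi(t)\|\le c_h\,\omega(2h)$ for $t\ge T^*$, where $\omega$ is the modulus of continuity of $\xi$. This is the first limit.

If $t_k>T^*$, then \eqref{eq:avg} applies to both $k$ and $k-1$. So for $2h<T^*$,
\[
\Var_{T^*}^T(\bar u^s)\le c_h\int_0^1\sum_{T^*<t_k\le T}\|\xi(t_k-hr)-\xi(t_{k-1}-hr)\|\,dr\le c_h\int_{T^*-2h}^T\|\dot\xi\|,
\]
and the right-hand side tends to $\Var_{T^*}^T(\xi)$. On the other hand, the first limit gives $\liminf\Var_{T^*}^T(\bar u^s)\ge\sum_j\|\xi(\tau_j)-\xi(\tau_{j-1})\|$ for each partition of $[T^*,T]$. Take the supremum over partitions.
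\end{proof}

\begin{remark}\label{rem:limit}
The limit $-\xi$ is the continuous-time input during its sliding phase. A common bound $T^*$ is provided by the second part of Proposition~\ref{prop:lit} when it applies, or by \eqref{eq:T} when one $\theta<1$ serves for the whole sequence. In the latter case, divide $\|d_k\|\le\theta\alpha\beta$ by $h$ and let $h\to0$ with $t_k\le t<t_{k+1}$. This gives $\|CB\xi(t)\|\le\theta\alpha\gamma$. Since $\gamma\ge b$, Lemma~\ref{lem:ct} shows that the continuous-time loop with the same initial state has $u^s=-\xi$ almost everywhere on $[T^*,\infty)$.
\end{remark}

\section{Conclusion}\label{sec:concl}

For a positive-definite input gain and a uniform margin, the entry into the discrete-time sliding phase, its invariance and the reaching time all follow from Lemma~\ref{lem:key}. No $\mathbf P$-matrix theory, singular value estimate or eigenvalue perturbation theorem is needed, and the proof of Proposition~\ref{prop:main} does not even use the uniqueness of the input. The uniformity of the margin can be dropped exactly for the nonexceptional gain matrices. The closed loop with a $\mathbf P$-matrix that is not positive-definite is not covered by this argument.

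\end{document}
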